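\documentclass[journal,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{remark}{\bf \ \ Remark}
\newtheorem{theorem}{\bf \ \ Theorem}
\newtheorem{lemma}{\bf \ \ Lemma}
\newtheorem{assumption}{\bf \ \ Assumption}

\begin{document}
\title{Scale Margins of Strictly Causal Time-Invariant Output Feedback for Compressed Discrete-Time Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note studies how many of the scaled plants $(\gamma A,\gamma B,C)$ used in stabilizing policy iteration can be stabilized by one controller. A stabilizing state-feedback gain works for every $\gamma\in[0,1]$. We show that this property can fail for all strictly causal linear time-invariant output-feedback controllers, whatever their order, and we quantify the loss. For a minimal plant of order $n$ with $A$ not nilpotent, let $\varrho$ be the best worst-case closed-loop spectral radius of such controllers over $|\gamma-1|\leq\epsilon$. Then $\varrho\geq\rho(A)\epsilon/2$, with equality if the state is measured. For single-input plants, $\varrho$ has exact order $\epsilon^{1/\kappa}$ as $\epsilon\to0$, where $\kappa$ is a rational invariant of the plant. For generic single-input plants with $p\leq n$ outputs, $\kappa$ is the least $x$ with $\lfloor x\rfloor+\cdots+\lfloor px\rfloor\geq(p+1)(2n-p)/2$. For single-input single-output plants we also find the exact leading constant, for every compact pattern of nearby scales. Two nearby scales impose no limit on the convergence rate, whereas three already give the same exponent as an interval.
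\end{abstract}

\section{Introduction}
Policy iteration needs a stabilizing policy to start from. One way to obtain it is to multiply the dynamics by a small factor $\gamma$ and to raise $\gamma$ to one while improving the policy. This idea underlies the discount methods in \cite{lamperski,perdomo} and the scaling and stabilizing policy iteration (SPI) methods in \cite{pang,li2024}. It was applied to static output feedback in \cite{zhang}. Li and Dong \cite{li2025} extended SPI to systems with unmeasurable states, using a controller that acts on filtered past inputs and outputs.

For static feedback the intermediate problems are nested. The closed-loop matrix is $\gamma(A-BK)$, so the final gain stabilizes every compressed plant met on the way. For the dynamic controller of \cite{li2025}, the same reasoning applies only if the filter is compressed together with the plant. This suggests a question. {\it Can one output-feedback controller stabilize both a plant and its compressions, and how does the admissible range of scales depend on the number of measured outputs?} It is also a robustness question, since $\gamma$ models an uncertain loss factor common to all states.

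The closest earlier results concern other margins. The optimal gain margin was found by Tannenbaum \cite{tannenbaum} through conformal mapping and interpolation; see \cite{wu} for its connection with optimal convergence rates. The method extends to one uncertain pole or zero \cite{kt} and to one parameter that enters the characteristic polynomial linearly \cite{olbrot}. Rank-one uncertainty admits a convex synthesis \cite{rantzer}, and bounds on the delay margin are given in \cite{middleton}. The scale $\gamma$, however, moves all poles and zeros together and enters the characteristic polynomial with degree up to $n$. For $n\geq2$ it is a repeated real parameter, which these results do not cover. Repeated parameters lead instead to spectral interpolation problems \cite{bft}. A finite set of scales gives a simultaneous stabilization problem. For three or more plants, that problem is tied to analytic functions with omitted values \cite{blondel,eremenko}, and exact thresholds have been obtained for special families, such as that of the Belgian chocolate problem \cite{ji}. We know of no earlier study of the margin with respect to $\gamma$.

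This note treats minimal plants with $A$ not nilpotent, and strictly causal linear time-invariant (LTI) controllers of unrestricted order. This class contains the controllers of \cite{li2025} for every choice of filter and gain. There are three contributions.

(1). No such controller stabilizes an interval of scales of length $4/\rho(A)$, and this bound is sharp for measurable states (Theorem \ref{T1}). For every single-input plant, the best convergence rate over $|\gamma-1|\leq\epsilon$ has order $\epsilon^{1/\kappa}$ as $\epsilon\to0$, where $\kappa$ is defined algebraically by deadbeat controllers (Theorem \ref{T2}).

(2). We determine $\kappa$ exactly for generic single-input plants with $n$ states and $p\leq n$ outputs (Theorem \ref{T3}). It lies within $1/p$ of $2n/p-1$ and need not be an integer.

(3). For every single-input single-output (SISO) plant and every compact $E\subset\mathbb{R}$ with at least three points, we obtain the exact asymptotics of the best rate over $1+\epsilon E$, with controllers that attain it (Theorem \ref{T4}). The constant splits into a coefficient of the plant and a conformal invariant of $E$.

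{\it Notations:}
$\rho(\cdot)$ is the spectral radius, $\mathbb{D}$ the open unit disc and $\hat{\mathbb{C}}$ the Riemann sphere. We write $I_\epsilon=[1-\epsilon,1+\epsilon]$. Polynomials have real coefficients, and $\deg0=-\infty$. The relation $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that $f/g$ eventually lies between two positive constants, which may depend on the plant. A property is {\it generic} if it holds outside a proper algebraic subset of the triples $(A,B,C)$.

\section{Problem and Preliminaries}

\subsection{Problem Formulation}
Consider the scaled plants
\begin{equation}\label{plant}
x(k+1)=\gamma\big(Ax(k)+Bu(k)\big),\quad y(k)=Cx(k),
\end{equation}
with $x\in\mathbb{R}^n$, $u\in\mathbb{R}^m$ and $y\in\mathbb{R}^p$. In \cite{li2025}, $\gamma$ is the cumulative coefficient $\tilde\beta+\sum_i\alpha^i$. A {\it controller} is a real system
\begin{equation}\label{ctrl}
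r(k+1)=Fr(k)+Gy(k),\quad u(k)=-Hr(k)
\end{equation}
of any finite order that does not depend on $\gamma$. For a compact set $S$ of scales, define
\begin{equation*}
\mathcal{A}_\gamma=\begin{bmatrix}\gamma A&-\gamma BH\\ GC&F\end{bmatrix},\quad
\varrho(S)=\inf_{F,G,H}\max_{\gamma\in S}\rho(\mathcal{A}_\gamma).
\end{equation*}
One controller stabilizes all scales in $S$ if and only if $\varrho(S)<1$. Multiplying $\gamma$, $F$ and $G$ by $\lambda>0$ shows that
\begin{equation}\label{hom}
\varrho(\lambda S)=\lambda\varrho(S).
\end{equation}
The {\it scale margin} of the plant $(\lambda A,\lambda B,C)$ is therefore
\begin{equation*}
\mathfrak{m}(\lambda)=\sup\{\epsilon:\lambda\varrho(I_\epsilon)<1\}.
\end{equation*}
Thus the limit $\epsilon\to0$ describes both fast convergence for a fixed plant and stabilization of a strongly unstable plant.

{\bf Problem 1.} {\it Determine how $\varrho(S)$ and $\mathfrak{m}(\lambda)$ depend on the set of scales, on the plant and on the number of outputs.}

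\begin{assumption}\label{A1}
The triple $(A,B,C)$ is minimal, and $A$ is not nilpotent.
\end{assumption}

Assumption \ref{A1} is in force throughout. For nilpotent $A$, the zero controller gives $\varrho(S)=0$. The main difficulty in Problem 1 is that the order and the coefficients of the controller may grow without bound as $\epsilon\to0$. Perturbing the poles of a fixed closed loop therefore gives no lower bound.

\subsection{Preliminaries on Closed-Loop Polynomials}
We use the polynomial description in the delay variable \cite{kucera}. Let
\begin{equation*}
\begin{aligned}
a(w)&=\det(I-wA)=\textstyle\sum_{i}a_iw^i,\\
b(w)&=a(w)\,wC(I-wA)^{-1}B,\\
\chi(\gamma,\zeta)&=\det(I-\zeta\mathcal{A}_\gamma).
\end{aligned}
\end{equation*}
Then $\rho(\mathcal{A}_\gamma)\leq1/R$ if and only if $\chi(\gamma,\cdot)$ has no zero in $|\zeta|<R$. For $m=1$, let $V$ be the real span of $a$ and the entries of $b$. By minimality, these polynomials have no common zero, and their largest degree is $n$.

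\begin{lemma}\label{L1}
We have $\chi(\gamma,\zeta)=X(\zeta,\gamma\zeta)$, where $X(\zeta,w)$ is a polynomial of degree at most $n$ in $w$ and $X(0,w)=a(w)$. For $m=1$, the attainable $\chi$ are exactly
\begin{equation}\label{chi}
\chi(\gamma,\zeta)=c(\zeta)a(\gamma\zeta)+d(\zeta)b(\gamma\zeta),
\end{equation}
where $c$ is a polynomial with $c(0)=1$ and $d$ is a row of polynomials with $d(0)=0$.
\end{lemma}

{\it Proof.}
Take $X=\det\left[\begin{smallmatrix}I-wA&wBH\\-\zeta GC&I-\zeta F\end{smallmatrix}\right]$. For $m=1$, a Schur complement gives \eqref{chi} with $c=\det(I-\zeta F)$ and $d=c\,\zeta H(I-\zeta F)^{-1}G$. The observer canonical form realizes every such pair $(c,d)$. $\Box$

Expand the closed-loop polynomial at the original scale:
\begin{equation}\label{Ti}
\chi(\gamma,\zeta)=\sum_{i=0}^n(\gamma-1)^iT_i(\zeta),\quad T_i(\zeta)=a_i\zeta^i+O(\zeta^{i+1}).
\end{equation}
The behavior of $T_i$ at zero follows from Lemma \ref{L1}. A controller is {\it deadbeat} if $T_0\equiv1$. For $m=1$ such controllers exist, because $a$ and the entries of $\zeta b$ have no common zero. We define the {\it scale index}
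\begin{equation}\label{kappa}
\kappa=\min_{\text{deadbeat }(c,d)}\ \max_{1\leq i\leq n}\frac{\deg T_i}{i}.
\end{equation}
Since $a\not\equiv1$, \eqref{Ti} shows that the maximum is at least $1$. It is a fraction with denominator at most $n$, so the minimum is attained.

\section{Output-Feedback Scale Margins}
We first prove an estimate that holds uniformly over all controllers. We then use it to identify the exponent, compute that exponent for generic plants, and find the leading constant for SISO plants.

\subsection{Root Estimate and Measurable States}
The next lemma combines the slit-plane map of \cite{tannenbaum} with the Schwarz lemma for the spectral radius \cite{globevnik}.

\begin{lemma}\label{L2}
Suppose that $\chi(\gamma,\zeta)\neq0$ for $\gamma\in I_\epsilon$ and $|\zeta|<R$. For $|\zeta|<R$, write
\begin{equation}\label{fact}
\chi(1+\epsilon t,\zeta)=T_0(\zeta)\prod_{l=1}^n\big(1-t\nu_l(\zeta)\big).
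\end{equation}
Then $|\nu_l(\zeta)|\leq2\theta/(1-\theta^2)$, where $\theta=|\zeta|/R$.
\end{lemma}

{\it Proof.}
By hypothesis, each $\nu_l$ lies in $\Omega=\mathbb{C}\setminus((-\infty,-1]\cup[1,\infty))$. The function $\varphi(s)=2s/(1+s^2)$ maps $\mathbb{D}$ conformally onto $\Omega$. Put $s_l=\varphi^{-1}(\nu_l)$.

The $\nu_l$ are the roots of a monic polynomial with coefficients holomorphic in $\zeta$. By the residue formula, $\sigma_j=\sum_ls_l^j$ is holomorphic in $|\zeta|<R$, and $|\sigma_j|\leq n$. By \eqref{Ti}, $\nu_l=O(\zeta)$, so $\sigma_j=O(\zeta^j)$. The Schwarz lemma gives $|\sigma_j|\leq n\theta^j$. Hence $\max_l|s_l|=\limsup_j|\sigma_j|^{1/j}\leq\theta$, and applying $\varphi$ proves the claim. $\Box$

\begin{theorem}\label{T1}
For any numbers of inputs and outputs and any $0\leq\gamma_1<\gamma_2$,
\begin{equation*}
\varrho([\gamma_1,\gamma_2])\geq\tfrac14(\gamma_2-\gamma_1)\rho(A).
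\end{equation*}
Equality holds if $\mathrm{rank}(C)=n$.
\end{theorem}

{\it Proof.}
By \eqref{hom}, it suffices to consider $I_\epsilon$. Let $\lambda_l$ be the eigenvalues of $A$. By \eqref{Ti} and \eqref{fact}, $\prod_l(1-t\nu_l/\zeta)\to a(\epsilon t)$ as $\zeta\to0$. So the numbers $\nu_l/\zeta$ tend to the numbers $\epsilon\lambda_l$, and Lemma \ref{L2} gives $\epsilon\rho(A)\leq2/R$. This is the lower bound.

Let $\mathrm{rank}(C)=n$ and $m=1$. By controllability, $V$ contains all polynomials of degree at most $n$. Hence
\begin{equation*}
X(\zeta,w)=\prod_{l=1}^n\Big(1-\lambda_l(w-\zeta)+\tfrac14\epsilon^2\lambda_l^2\zeta^2\Big)
\end{equation*}
is attainable by Lemma \ref{L1}. At $\gamma=1+\epsilon t$, the $l$th factor is $1-2ts+s^2$ with $s=\epsilon\lambda_l\zeta/2$. For $t\in[-1,1]$ it vanishes only when $|s|=1$. This gives the rate $\epsilon\rho(A)/2$.

For $m>1$, choose coordinates adapted to the $A$-invariant subspaces generated by the first $j$ columns of $B$, for $j=1,\ldots,m$. Then $(A,B)$ is block triangular, and each nonempty diagonal block is a controllable single-input pair. Apply the preceding controller to each of these pairs. The closed loop is block triangular and has the required rate. $\Box$

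\begin{remark}
When SPI starts from the zero gain, its scales range from some $\tilde\beta<1/\rho(A)$ up to $1$. If $\rho(A)\geq5$, no controller \eqref{ctrl} stabilizes all of $[\tilde\beta,1]$. This does not conflict with \cite[Thm. 1]{li2025}, which concerns the single scale $\gamma=1$.
\end{remark}

\begin{remark}\label{R2}
Lemma \ref{L2} also gives a nonasymptotic bound from the critical points of a SISO plant. Suppose that $(b/a)'(\zeta_0)=0$, where $0<|\zeta_0|<1$ and $a(\zeta_0)\neq0$. At $\zeta_0$ we have $T_1=\zeta(ca'+db')=\zeta T_0a'/a$ for every controller. Since $\epsilon T_1/T_0=-\sum_l\nu_l$,
\begin{equation}\label{crit}
\mathfrak{m}(1)\left|\frac{a'(\zeta_0)}{a(\zeta_0)}\right|\leq\frac{2n}{1-|\zeta_0|^2}.
\end{equation}
This argument does not use $d(0)=0$, so \eqref{crit} also holds for controllers with direct feedthrough.
\end{remark}

\subsection{The Exponent for Single-Input Plants}
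We now show that one fixed deadbeat controller is optimal up to a constant factor.

\begin{theorem}\label{T2}
If $m=1$, then $\varrho(I_\epsilon)\asymp\epsilon^{1/\kappa}$ as $\epsilon\to0$. Consequently, $\mathfrak{m}(\lambda)\asymp\lambda^{-\kappa}$ as $\lambda\to\infty$.
\end{theorem}

{\it Proof.}
{\it Upper bound.} Take a controller that attains \eqref{kappa}. There is a constant $C_0$ such that
\begin{equation*}
|\chi(\gamma,\zeta)-1|\leq C_0\sum_{i=1}^n(\epsilon R^\kappa)^i
\end{equation*}
for $\gamma\in I_\epsilon$, $R\geq1$ and $|\zeta|\leq R$. The right side is less than $1$ when $\epsilon R^\kappa$ equals a sufficiently small constant.

{\it Lower bound.} Let $\mathcal{M}$ be the $\mathbb{R}[\zeta]$-module of vectors $T=(T_0,\ldots,T_n)^\top$ obtained by expanding \eqref{chi} with $d(0)=0$ and arbitrary $c$. By the Smith form, there are a polynomial matrix $U$ and polynomials $e_j$, possibly zero, such that $T\in\mathcal{M}$ if and only if $e_j$ divides $(UT)_j$ for every $j$.

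Thus $\mathcal{M}$ is the common kernel of the real and imaginary parts of the functionals
\begin{equation}\label{func}
T\mapsto(UT)_j^{(s)}(\zeta_0),
\end{equation}
where $\zeta_0$ is a zero of $e_j$ of multiplicity greater than $s$. For $e_j=0$ we take $\zeta_0=0$ and all $s\geq0$. If $T\in\mathcal{M}$ and $T_0(\zeta_0)\neq0$, then \eqref{func} also annihilates $T/T_0$.

Let $\mathcal{V}$ be the finite-dimensional space of polynomial vectors with $T_0$ constant and $\deg T_i<i\kappa$ for $i\geq1$. By the minimality in \eqref{kappa}, $T_0=0$ on $\mathcal{V}\cap\mathcal{M}$. Hence some finite real combination $\mathcal{L}$ of the above functionals satisfies $\mathcal{L}(T)=T_0$ on $\mathcal{V}$. It depends only on the plant, and it involves finitely many derivatives at points of a fixed disc $|\zeta|<R_0$.

Suppose that the lower bound fails. Then, along a sequence $\epsilon\to0$, there are controllers that satisfy the hypothesis of Lemma \ref{L2} with $\epsilon R^\kappa\to\infty$. On $|\zeta|=R/2$, that lemma gives
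\begin{equation*}
|T_i/T_0|\leq\tbinom ni(4/3)^i\epsilon^{-i}\leq3^n\epsilon^{-i}.
\end{equation*}
Split the Taylor series at zero as $T/T_0=T^-+T^+$, where $T_0^+=0$ and, for $i\geq1$, $T_i^+$ contains the terms of degree at least $i\kappa$. Then $T^-\in\mathcal{V}$ and $T^-_0=1$. For $R\geq4R_0$, Cauchy's estimates give
\begin{equation*}
\max_{|\zeta|\leq R_0}|T_i^+|\leq2\cdot3^n\Big(\frac{(2R_0)^\kappa}{\epsilon R^\kappa}\Big)^i\to0,\quad i\geq1.
\end{equation*}
Therefore $0=\mathcal{L}(T/T_0)=1+\mathcal{L}(T^+)\to1$, a contradiction.

The statement about $\mathfrak{m}$ follows because $\varrho(I_\epsilon)$ is nondecreasing in $\epsilon$. $\Box$

\begin{remark}
Let $m=1$ and let $A$ be invertible. If $\kappa=1$, then \eqref{Ti} forces $X(\zeta,w)=a(w-\zeta)$ for a minimizing controller. All derivatives of $a$ then lie in $V$, so $\dim V=n+1$ and $\mathrm{rank}(C)=n$. For these plants, even one unmeasured state changes the exponent in Theorem \ref{T1}.
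\end{remark}

\subsection{Dependence on the Number of Outputs}
Let $m=1$ and $1\leq p\leq n$, and put
\begin{equation*}
q=n-p,\qquad N=\sum_{l=0}^p(q+l)=\frac{(p+1)(2n-p)}{2}.
\end{equation*}
A {\it profile} is a list of integers $0=\delta_0<\delta_1<\cdots<\delta_p$, and its {\it weight} is $\sum_i\delta_i$. We shall show that, generically, the requirements $\deg T_i\leq\delta_i$ can be met at weight $N$ but not at weight $N-1$.

Fix a profile, put $L=\delta_p+n$, and take polynomials $v_l(w)=\sum_{e=0}^{q+l}v_{l,e}w^e$ for $0\leq l\leq p$. Define a matrix $\mathsf{M}$ with
\begin{equation*}
\begin{aligned}
\text{rows }(D,i):&\quad0\leq i\leq p,\quad\delta_i<D\leq L,\\
\text{columns }(l,j):&\quad0\leq l\leq p,\quad1\leq j\leq L-q-l.
\end{aligned}
\end{equation*}
Its entry is the coefficient of $\zeta^D(\gamma-1)^i$ in $\zeta^jv_l(\gamma\zeta)$, namely
\begin{equation}\label{entry}
v_{l,D-j}\binom{D-j}{i},
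\end{equation}
which is read as zero unless $0\leq D-j\leq q+l$. At weight $N$ this matrix is square. At weight $N-1$ it becomes square when the {\it extra column} $(p,0)$, also given by \eqref{entry}, is appended.

\begin{lemma}\label{L3}
For each profile of weight $N$ or $N-1$, the square matrix just defined is nonsingular for some polynomials with $\deg v_l=q+l$ and $v_l(0)=1$.
\end{lemma}

The proof uses coefficients of widely separated sizes. This device is suggested by the degeneration of the Wronski map in \cite{eg}.

{\it Proof.}
{\it Step 1: Grouping the columns.} The rows at level $D$ are those with $0\leq i<\mu_D$, where $\mu_D=\#\{i:\delta_i<D\}$. We have $\mu_1=1$, $\mu_{D+1}-\mu_D\in\{0,1\}$ and $\mu_D\leq p+1$.

List the columns of $\mathsf{M}$ by increasing $l+j$, breaking ties by increasing $l$. Call the columns with $l+j=s$ {\it round} $s$. This round has $\min(s,p+1)$ members.

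At weight $N-1$, we have $\sum_i(\delta_i-i)=(p+1)q-1\neq0$. So there is a least $s_0\leq p$ with $\delta_{s_0}>s_0$, and the sequence $\mu$ begins $1,2,\ldots,s_0,s_0$. In this case insert the extra column immediately after round $s_0$.

In both cases, cut the list into consecutive groups of sizes $\mu_1,\ldots,\mu_L$. Let $D(l,j)$ be the number of the group that contains $(l,j)$. The extra column, if present, opens group $s_0+1$.

We claim that the columns in one group have distinct $l$ and distinct $j$. For each size $1,\ldots,\mu_D-1$, the first group of that size precedes group $D$ and does not contain the extra column. So rounds $1,\ldots,\mu_D-1$ are used up before group $D$. If $(l_1,s-l_1)$ is the first column of $\mathsf{M}$ in group $D$, then round $s$ has at least $\mu_D$ members. The group therefore takes from round $s$ only columns with $l\geq l_1$, from round $s+1$ only columns with $l<l_1$, and nothing from later rounds. The former have $j\leq s-l_1$, and the latter have $j\geq s+2-l_1$. Finally, the columns grouped with $(p,0)$ have $l\leq s_0-2$ and $j\geq1$. This proves the claim.

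For fixed $l$, the columns appear in order of increasing $j$. This includes $(p,0)$, since $(p,1)$ lies in round $p+1>s_0$. By the claim, $D(l,j)$ is strictly increasing in $j$. Hence $e(l,j):=D(l,j)-j$ is nondecreasing in $j$. Considering the first and last $j$ gives $0\leq e(l,j)\leq q+l$.

{\it Step 2: Choosing the coefficients.} Let $J_{l,e}$ be the largest $j$ with $e(l,j)\leq e$, or $-1$ if there is none. For $\eta>0$, set
\begin{equation*}
v_{l,e}=\eta^{\phi_l(e)},\quad\phi_l(e)=\binom e2+\sum_{e'=0}^{e-1}\Big(J_{l,e'}+\frac12\Big).
\end{equation*}
Divide the rows at level $D$ by $\eta^{D(D-1)/2}$. In column $(l,j)$, the exponent of $\eta$ at level $j+e$ is now $\phi_l(e)-\binom{j+e}{2}$. When $e$ increases by one, this exponent changes by $J_{l,e}+\frac12-j$. The change is negative for $e<e(l,j)$ and positive for $e\geq e(l,j)$. So the exponent has a unique minimum, at level $D(l,j)$.

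Divide each column by this minimal power of $\eta$ and let $\eta\to0$. The limit is block diagonal. Its $D$th block has entries $\binom ei$, where $0\leq i<\mu_D$ and $e=D-j$ takes $\mu_D$ distinct values. This block is row equivalent to a Vandermonde matrix and is nonsingular. Every small $\eta$ therefore has the required property. $\Box$

\begin{theorem}\label{T3}
For a generic single-input plant with $n$ states and $p\leq n$ outputs, the scale index equals
\begin{equation}\label{gen}
\kappa_{n,p}=\min\Big\{x:\sum_{i=1}^p\lfloor ix\rfloor\geq\frac{(p+1)(2n-p)}{2}\Big\}.
\end{equation}
Moreover, $(2n-p)/p\leq\kappa_{n,p}\leq(2n-p+1)/p$.
\end{theorem}

{\it Proof.}
For a generic plant, the reduced echelon basis $v_0,\ldots,v_p$ of $V$ has $\deg v_l=q+l$, and it depends rationally on $(A,B,C)$. By Lemma \ref{L1}, the attainable closed-loop polynomials are the finite sums
\begin{equation*}
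\chi=a(\gamma\zeta)+\sum_{l=0}^p\sum_{j\geq1}\vartheta_{lj}\zeta^jv_l(\gamma\zeta).
\end{equation*}
Expand $a$ in the same basis. The leading terms $\gamma^{q+l}\zeta^{j+q+l}$ of the summands are distinct monomials. Hence $\vartheta_{lj}=0$ for $j+q+l>\deg_\zeta\chi$, and the leading coefficient of $\chi$ in $\zeta$ is a nonzero combination of $\gamma^q,\ldots,\gamma^{q+p}$. Such a combination cannot vanish to order $p+1$ at $\gamma=1$. Therefore
\begin{equation}\label{deg}
\deg_\zeta\chi=\max_{0\leq i\leq p}\deg T_i.
\end{equation}

It follows that a deadbeat controller with $\deg T_i\leq\delta_i$ for $i\leq p$ exists if and only if $\mathsf{M}\vartheta=-\mathsf{a}$ is solvable. Here $\mathsf{a}$ lists the coefficients of $\zeta^D(\gamma-1)^i$ in $a(\gamma\zeta)$.

Consider $\det\mathsf{M}$ at weight $N$ and $\det[\mathsf{M},\mathsf{a}]$ at weight $N-1$. These are rational functions of the plant. Whether they vanish does not depend on which basis with degrees $q+l$ is used, since a triangular change of basis acts by invertible column operations. With the polynomials of Lemma \ref{L3}, the controller canonical form gives a triple with $a=v_p$ and $b_l=v_{l-1}-v_p$, $1\leq l\leq p$. At this triple the determinant is defined and nonzero. There are finitely many profiles of weight $N$ or $N-1$. Hence, generically, the linear system is solvable for all profiles of weight $N$ and for no profile of weight $N-1$.

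The bound $\sum_i\lfloor ix\rfloor\leq xp(p+1)/2$ gives $\kappa_{n,p}\geq(2n-p)/p\geq1$. So the numbers $\lfloor i\kappa_{n,p}\rfloor$ form a profile of weight at least $N$. Repeatedly lower the first entry with $\delta_i>i$ until the weight is $N$. The resulting controller has $\deg T_i\leq i\kappa_{n,p}$ for $i\leq p$, and also for $i>p$ by \eqref{deg}. Thus $\kappa\leq\kappa_{n,p}$.

If $\kappa<\kappa_{n,p}$, the numbers $\lfloor i\kappa\rfloor$ form a solvable profile of weight at most $N-1$. Raising its last entry as needed gives a solvable profile of weight $N-1$, which is impossible.

Finally, let $x=(2n-p+1)/p$. Then $\lfloor ix\rfloor+\lfloor(p-i)x\rfloor\geq2n-p$ for $0\leq i\leq p$. Summing over $i$ gives $\kappa_{n,p}\leq x$. $\Box$

\subsection{The Exact Constant for SISO Plants}
Let $m=p=1$. Choose a basis $f,g$ of $V$ with $\deg f=n$ and $\deg g=n'<n$, and put $M=n+n'$.

\begin{lemma}\label{L4}
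There is a unique deadbeat pair $(c^*,d^*)$ of degree at most $n$. Its polynomials $\chi^*$ and $T_1^*$ both have degree $\kappa$ in $\zeta$, and
\begin{equation}\label{range}
n\leq\kappa\leq M\leq2n-1.
\end{equation}
\end{lemma}

{\it Proof.}
The solutions of $ca+db=0$ with $d(0)=0$ are $(-Yb,Ya)$ with $Y(0)=0$. They have degree greater than $n$ unless $Y=0$. So $(c,d)\mapsto ca+db$ is injective on the $(2n+1)$-dimensional space of pairs of degree at most $n$ with $d(0)=0$. It is thus a bijection onto the polynomials of degree at most $2n$, which gives $(c^*,d^*)$.

For any deadbeat pair, write $\chi=\tilde c(\zeta)f(\gamma\zeta)+\tilde d(\zeta)g(\gamma\zeta)$, so that $\tilde cf+\tilde dg=1$. If $\tilde c=0$, then $\tilde d$ is constant. This gives $(c,d)=(1,0)$ and $a\equiv1$, contrary to Assumption \ref{A1}. Hence the leading terms of $\tilde cf$ and $\tilde dg$ cancel. The leading coefficient of $\chi$ in $\zeta$ is then a nonzero multiple of $\gamma^n-\gamma^{n'}$, which has a simple zero at $1$. Thus
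\begin{equation*}
\deg T_1=\deg_\zeta\chi=n+\deg\tilde c=n'+\deg\tilde d,
\end{equation*}
and this number is the maximum in \eqref{kappa}. For $(c^*,d^*)$ it lies in $[n,M]$. Every other deadbeat pair has $\deg\tilde c>n$ or $\deg\tilde d>n$, so for it the number exceeds $M$. $\Box$

Let $\tau\neq0$ be the leading coefficient of $T_1^*=\zeta(c^*a'+d^*b')$.

Let $E\subset\mathbb{R}$ be compact with at least three points. By the uniformization theorem, there is a unique holomorphic covering map $\Pi:\mathbb{D}\to\hat{\mathbb{C}}\setminus E$ such that
\begin{equation*}
\Pi(s)=h(E)/s+O(1)\quad(s\to0),\qquad h(E)>0.
\end{equation*}
By uniqueness, $\Pi$ commutes with complex conjugation. For $E=[-1,1]$ we have $\Pi(s)=(s+1/s)/2$ and $h(E)=1/2$. The known value of the Poincar\'e metric of $\mathbb{C}\setminus\{0,1\}$ at $-1$ \cite{hempel} gives
\begin{equation}\label{three}
h(\{-1,0,1\})=4\pi^2/\Gamma(1/4)^4\approx0.2285.
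\end{equation}

\begin{theorem}\label{T4}
Let the plant be SISO and let $E\subset\mathbb{R}$ be compact.

(i). If $E$ has at least three points, then
\begin{equation}\label{sharp}
\varrho(1+\epsilon E)\sim\big(|\tau|\,h(E)\,\epsilon\big)^{1/\kappa}\quad(\epsilon\to0).
\end{equation}
In particular, $\mathfrak{m}(\lambda)\sim2/(|\tau|\lambda^\kappa)$ as $\lambda\to\infty$.

(ii). If $E$ has two points, then $\varrho(1+\epsilon E)=0$ for all small $\epsilon$.
\end{theorem}

{\it Proof.}
Define the polynomials $\Delta$ and $Z$ by
\begin{equation*}
\begin{aligned}
\Delta(\gamma,\gamma',\zeta)&=a(\gamma\zeta)b(\gamma'\zeta)-a(\gamma'\zeta)b(\gamma\zeta)\\
&=(\gamma'-\gamma)Z(\gamma,\gamma',\zeta).
\end{aligned}
\end{equation*}
In the basis $f,g$, one sees that $\Delta$ has degree $M$ in $\zeta$, with leading coefficient proportional to $\gamma^n(\gamma')^{n'}-(\gamma')^n\gamma^{n'}$. So the coefficient $Z_0$ of $\zeta^M$ in $Z(1,1,\zeta)$ is nonzero. In particular, the $M$ zeros of $Z$ in $\zeta$ stay bounded as $\gamma,\gamma'\to1$.

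Proof of (i). Write $h=h(E)$. Fix $\Lambda>0$, define $R$ by $\epsilon|\tau|R^\kappa=\Lambda$, and put
\begin{equation*}
\gamma_t=1+\epsilon t,\quad\zeta=R\omega,\quad z=\epsilon\tau\zeta^\kappa=\mathrm{sgn}(\tau)\Lambda\omega^\kappa.
\end{equation*}
For any controller write $\chi_t(\omega)=\chi(\gamma_t,R\omega)$. By Lemma \ref{L4} and the definition of $Z_0$, as $\epsilon\to0$,
\begin{equation}\label{lim}
\chi^*_t\to1+tz,\qquad R^{-M}Z(\gamma_t,\gamma_{t'},R\omega)\to Z_0\omega^M,
\end{equation}
uniformly for bounded $t,t',\omega$. It suffices to show that, for small $\epsilon$, $\varrho(1+\epsilon E)\geq1/R$ if $h\Lambda>1$, and $\varrho(1+\epsilon E)\leq1/R$ if $h\Lambda<1$.

{\it Lower bound.} Suppose that, along a sequence $\epsilon\to0$, there are controllers for which every $\chi_t$, $t\in E$, is zero-free in $\mathbb{D}$. We show that $h\Lambda\leq1$.

Fix distinct $t_0,t_1,t_2\in E$. Cramer's rule and \eqref{chi} give
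\begin{equation}\label{cramer}
\chi_t=\alpha_t\chi_{t_0}+\beta_t\chi_{t_1},
\end{equation}
where, by \eqref{lim},
\begin{equation*}
\begin{aligned}
\alpha_t&=\frac{\Delta(\gamma_t,\gamma_{t_1},\zeta)}{\Delta(\gamma_{t_0},\gamma_{t_1},\zeta)}\to\frac{t_1-t}{t_1-t_0},\\
\beta_t&=\frac{\Delta(\gamma_{t_0},\gamma_t,\zeta)}{\Delta(\gamma_{t_0},\gamma_{t_1},\zeta)}\to\frac{t-t_0}{t_1-t_0},
\end{aligned}
\end{equation*}
uniformly on each annulus $0<\theta<|\omega|<1$.

Put $W=\chi_{t_1}/\chi_{t_0}$. On each such annulus, $-\beta_{t_2}W/\alpha_{t_2}$ eventually omits $0$, $1$ and $\infty$. By Montel's theorem and a diagonal argument, a subsequence of $W$ converges locally uniformly on $\mathbb{D}\setminus\{0\}$, either to a holomorphic function or to $\infty$. Both $W$ and $1/W$ are holomorphic in $\mathbb{D}$, and $W(0)=1$. The maximum principle therefore excludes the limit $\infty$ and extends the convergence to $\mathbb{D}$.

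Write the limit as $1+(t_1-t_0)\Phi$, so that $\Phi(0)=0$. By \eqref{cramer} and the maximum principle, $\chi_t/\chi_{t_0}\to1+(t-t_0)\Phi$ in $\mathbb{D}$. By Hurwitz's theorem, this limit is zero-free for $t\in E$. Hence $t_0-1/\Phi$ maps $\mathbb{D}$ into $\hat{\mathbb{C}}\setminus E$.

Next, direct expansion gives
\begin{equation*}
W\chi^*_{t_0}-\chi^*_{t_1}=(dc^*-cd^*)\,\Delta(\gamma_{t_0},\gamma_{t_1},\zeta)/\chi_{t_0}.
\end{equation*}
The factor $dc^*-cd^*$ vanishes at zero. So the right side is identically zero or has at least $M+1>\kappa$ zeros, counted with multiplicity, that tend to $\omega=0$. The left side tends to $(t_1-t_0)\big((1+t_0z)\Phi-z\big)$. Hurwitz's theorem now gives $\Phi=z+O(\omega^{\kappa+1})$.

Lift $t_0-1/\Phi=\Pi\circ s$, where $s:\mathbb{D}\to\mathbb{D}$ is holomorphic and $s(0)=0$. Then $s=-hz+O(\omega^{\kappa+1})$. Cauchy's estimate for the coefficient of $\omega^\kappa$ gives $h\Lambda\leq1$.

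{\it Upper bound.} Let $h\Lambda<1$. The map $\Pi$ has finitely many poles in $|s|\leq h\Lambda$, all simple. Let $Q$ be a real polynomial with exactly these simple zeros, normalized so that $P=Q\Pi$ has $P(0)=1$. Then $Q=s/h+O(s^2)$, and $P-tQ$ is zero-free on this closed disc for all $t\in E$. By compactness, this remains true when $P$ is replaced by a Taylor polynomial of high degree. Substituting $s=-hz$ gives a polynomial
\begin{equation*}
\Xi_t(z)=1+tz+\sum_{j\geq1}P_jz^j+t\sum_{j\geq2}Q_jz^j
\end{equation*}
with no zero for $|z|\leq\Lambda$ and $t\in E$.

Let $\ell=\deg a$, and define
\begin{equation}\label{opt}
\begin{aligned}
Y&=(\epsilon Z_0)^{-1}\textstyle\sum_{j\geq2}Q_j(\epsilon\tau)^j\zeta^{j\kappa-M},\\
c&=c^*-Yb+a_\ell^{-1}\textstyle\sum_{j\geq1}P_j(\epsilon\tau)^j\zeta^{j\kappa-\ell},\\
d&=d^*+Ya.
\end{aligned}
\end{equation}
By \eqref{range}, $\kappa\geq\ell$ and $2\kappa>M$. So these are polynomials, with $d(0)=0$ and $c(0)=1+O(\epsilon)$. After division by $c(0)$, they define a controller.

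The terms containing $Y$ contribute $\epsilon tYZ(1,\gamma_t,\zeta)$ to \eqref{chi}. Also $R^{-\ell}a(\gamma_tR\omega)\to a_\ell\omega^\ell$. Together with \eqref{lim}, this gives $\chi_t\to\Xi_t(z)$ uniformly for $t\in E$ and $|\omega|\leq1$. Hence $\varrho(1+\epsilon E)\leq1/R$ for small $\epsilon$. This proves \eqref{sharp}, and the case $E=[-1,1]$ gives the formula for $\mathfrak{m}$.

Proof of (ii). By \eqref{hom}, we may take the scales to be $1$ and $\gamma$, with $\gamma\neq1$ close to $1$. For $Y(0)=0$, the controller $(c^*-Yb,d^*+Ya)$ is deadbeat at scale $1$, and
\begin{equation*}
\chi(\gamma,\zeta)=\chi^*(\gamma,\zeta)+Y(\zeta)\Delta(1,\gamma,\zeta).
\end{equation*}
The function $\chi^*(\gamma,\cdot)$ is close to $1$ on a fixed disc that contains the zeros of $\zeta\Delta$. Let $\psi$ be a real polynomial that interpolates its principal logarithm at these zeros, with multiplicity. Then $(e^\psi-\chi^*)/\Delta$ is a real entire function that vanishes at zero. Taking its Taylor polynomials as $Y$ gives $\chi(\gamma,\cdot)\to e^\psi$ locally uniformly. So $\chi(\gamma,\cdot)$ can be made zero-free on any given disc. $\Box$

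\begin{remark}
The pair $(c^*,d^*)$ is a controller of the form used in \cite{li2025}, with a nilpotent filter matrix. By \eqref{lim}, its worst-case rate on $I_\epsilon$ is asymptotic to $(|\tau|\epsilon)^{1/\kappa}$. Comparing with \eqref{sharp}, controllers of unrestricted order improve its asymptotic scale margin by a factor of exactly $2$. By \eqref{three}, replacing the interval by its endpoints and midpoint gains only a further factor of about $2.19$.
\end{remark}

\section{Worked Examples}
The following values are calculated from the formulas above and do not come from simulation.

{\it Example 1.} Let $A=4$ and $B=C=1$. With filter matrix zero, the controller of \cite{li2025} is $u(k)=-K\big(4y(k-1)+u(k-1)\big)$. At scale $\gamma$, the closed-loop poles are $0$ and $4\gamma-K$. The original plant is stabilized exactly when $3<K<5$. Each such controller fails for all $\gamma\in[0,1/2]$, including the scales $\gamma<1/4$ at which the plant is stable without control.

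{\it Example 2.} Let $b/a=\eta^2\zeta/(1-\lambda_0\zeta)-\zeta$, where $\lambda_0>1$ and $0<\eta<1$. This plant has $n=2$, $\rho(A)=\lambda_0$ and a critical point at $\zeta_0=(1-\eta)/\lambda_0$. By \eqref{crit}, $\mathfrak{m}(1)\leq4\lambda_0\eta/(\lambda_0^2-1)$. The scale margin can therefore be arbitrarily small at any prescribed spectral radius greater than one.

{\it Example 3.} Let $a=(1-\zeta)^n$ and $b=\zeta^n$, which describes a chain of $n$ integrators. Then $c^*$ is the Taylor polynomial of $1/a$ of degree $n$. This gives $\kappa=2n-1$ and $|\tau|=n\binom{2n-1}{n}$. The plant with an $n$-fold pole at $\lambda$ and no finite zeros thus has scale margin
\begin{equation*}
\mathfrak{m}(\lambda)\sim\frac{2}{n\binom{2n-1}{n}\lambda^{2n-1}}\quad(\lambda\to\infty).
\end{equation*}
With measured states, its margin is $2/\lambda$ for $\lambda\geq2$.

{\it Example 4.} For the third-order power system used in \cite{pang,li2025},
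\begin{equation*}
\begin{aligned}
a&\approx1-2.7869\zeta+2.5847\zeta^2-0.7981\zeta^3,\\
b&\approx10^{-4}(\zeta+1.4536\zeta^2+0.9018\zeta^3),\\
c^*&\approx1+2.787\zeta+2.842\zeta^2+1.337\zeta^3.
\end{aligned}
\end{equation*}
Hence $\kappa=5$ and $\varrho(I_\epsilon)\sim(|\tau|\epsilon/2)^{1/5}$, with $|\tau|\approx5.18$. If all three states were measured, the optimal rate would be about $0.509\epsilon$.

{\it Example 5.} For generic single-input plants with $n=5$, formula \eqref{gen} gives $\kappa=9,\ 4,\ 5/2,\ 5/3,\ 1$ for $p=1,\ldots,5$.

\section{Conclusion}
The compressed plants of SPI need not share a strictly causal LTI output-feedback controller, although they always share a state-feedback gain. For single-input plants, the best rate over a shrinking interval of scales obeys a power law whose exponent is given by \eqref{kappa}, and generically by \eqref{gen}. For SISO plants, \eqref{sharp} gives the leading constant and \eqref{opt} gives controllers that approach it. Theorem \ref{T1} and bound \eqref{crit} are nonasymptotic, while the power laws hold as $\epsilon\to0$. We have not determined the leading constant for $1<p<n$, or the exponent for plants with several inputs and unmeasurable states.

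\end{document}
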